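# Additive scores for effective sets of scenarios in distributionally robust stochastic programs with separable ambiguity sets

Claude

*Autonomous unpublished manuscript*

**Abstract** A set of scenarios in a distributionally robust stochastic program is effective at a given level if forcing its probability to zero takes the optimal value below that level. The effects of individual scenarios do not add up, and $n$ scenarios form $2^n$ sets. We show that one number per scenario nevertheless describes all of these sets, up to a factor independent of $n$. Consider a convex problem with $m$ continuous variables and a compact feasible set. Let the ambiguity set be given by upper bounds and $r$ separable convex constraints, as with the total variation distance, the Kullback–Leibler divergence, or moment inequalities, and put $d=m+r+2$. For each level there are scores in $[0,1]$ such that every set of total score below 1 is ineffective and every set of total score at least $d$ is effective. The constant $d$ is best possible for this class. Scores with $(3+\varepsilon)d$ in place of $d$ can be computed from $O(\varepsilon^{-2}d\log d)$ convex programs and auxiliary linear programs, in polynomial time for rational polyhedral models. They yield an $O(d)$-approximation of the cheapest effective set, with no loss in the level. In a black-box model, polynomially many queries cannot guarantee a ratio of smaller order than $m/\log m$. Scores also exist, with larger factors, for spectral risk measures and integer decisions. For Wasserstein balls the best factor can be $n/4$.

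**Keywords** Stochastic programming · Distributionally robust optimization · Effective scenarios · Tverberg's theorem · Approximation algorithms

**Mathematics Subject Classification** 90C15 · 90C47 · 52A35

## 1 Introduction

Many planning models describe the future by a finite list of scenarios whose probabilities are known only roughly. A distributionally robust model protects against every plausible choice of these probabilities. The protection is costly, and the decision maker would like to know which scenarios are responsible for the cost, because those are the ones worth investigating or insuring against.

To make this precise, let $\Omega$ be a set of $n$ scenarios and consider the distributionally robust stochastic program

$$\min_{x\in\mathbb X}\ \max_{\mathbf p\in\mathcal P}\ \sum_{\omega\in\Omega}p_\omega h_\omega(x). \tag{DRSP}$$

Here $\mathbb X\subset\mathbb R^m$ is non-empty, convex and compact, and each $h_\omega$ is convex and real-valued on an open convex set containing $\mathbb X$. The ambiguity set $\mathcal P$ is a non-empty closed convex set of probability vectors.

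Rahimian, Bayraksan and Homem-de-Mello [25] call a set of scenarios *effective* if the optimal value drops when their probabilities are forced to zero. For total variation balls they give conditions that classify most individual scenarios and certain unions of ineffective ones. A multistage version appears in [26]. They also exhibit two ineffective scenarios whose union is effective. Among the open directions in [25] are other $\phi$-divergences, spectral risk measures, and the size of the change in the optimal value.

Sets of scenarios are what matter in practice. A market study or a flood barrier rules out many scenarios at once, and its benefit cannot be inferred from their individual effects. If every scenario has a copy that can take over its probability, all individual effects are zero. Is there any short description of the sets whose removal lowers the optimal value by a prescribed amount?

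In this paper we show that there is, for ambiguity sets described by a few separable constraints. Each scenario receives a *score*, and a set is tested by adding up its scores. A small total proves that the set is ineffective, and a large total proves that it is effective. The two thresholds depend only on the number of decision variables and the number of those constraints.

The closest earlier results concern the worst-case problem, in which $\mathcal P$ contains all distributions. There, at most $m+1$ scenarios determine the optimal value, as in the theory of support constraints [9]. Every effective set must contain one of them, and this fact underlies algorithms for discarding constraints [24]. The argument gives no useful bound for a total variation ball or for the Conditional Value-at-Risk (CVaR), where a constant fraction of all scenarios can be effective.

Our work is also related to cooperative game theory. The effective sets are the winning coalitions of a simple game, and the best ratio between our two thresholds is its *critical threshold value* [16,17]. For general games this value can be as large as $n/4$, and it is never larger [18]. Our main theorem bounds it by a dimension.

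Finding the most effective set within a budget is an interdiction problem. For network flows, [8] gives an algorithm that gives up a constant factor in either the budget or the objective, without control over which, and [11] gives a ratio linear in the number of nodes. Packing linear programs are treated in [14]. In statistics, the search for influential subsets of data [7,20,22] concerns changes in an estimate, and sums of individual influences are known to fail there [20]. Our results concern optimal values, and our scores are not individual effects.

The contributions of this article are the following. In (i)–(iii), the ambiguity set is given by upper bounds and $r$ separable convex constraints, and $d=m+r+2$.

(i) We prove that scores with thresholds $1$ and $d$ exist at every level, and that $d$ cannot be lowered for this class.

(ii) We compute scores with thresholds $1$ and $(3+\varepsilon)d$. The number of convex programs that involve the cost functions does not depend on $n$. We also find a single decision that beats the level after the removal of any high-scoring set.

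(iii) We approximate the cheapest effective set within the factor $(3+\varepsilon)d+1$, and show that the dependence on $m$ is optimal up to a logarithm in a black-box model. For rational polyhedral models we obtain, in polynomial time, a ranking whose first $O(dk)$ scenarios have at least the effect of any $k$ scenarios, for every $k$.

(iv) We prove that scores exist, with larger factors, for spectral risk measures and for integer decisions. We show that no factor independent of $n$ is possible for Wasserstein balls.

Section 2 defines scores and gives their basic properties. Section 3 introduces separable ambiguity sets and their geometry. Section 4 states and then proves the main results. Section 5 treats extensions and counterexamples, and Sect. 6 concludes. Labels beginning with "A-" refer to the Appendix.

## 2 Effective sets and scores for DRSP

Following [25], the *assessment problem* of a set $\mathcal F\subseteq\Omega$ is

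$$v(\mathcal F):=\min_{x\in\mathbb X}\Big\{f^{\mathrm A}(x;\mathcal F):=\max_{\mathbf p\in\mathcal P^{\mathrm A}(\mathcal F)}\sum_{\omega\in\Omega}p_\omega h_\omega(x)\Big\},$$

where $\mathcal P^{\mathrm A}(\mathcal F):=\{\mathbf p\in\mathcal P:p_\omega=0\text{ for }\omega\in\mathcal F\}$. A maximum over the empty set is $-\infty$. Thus $v(\emptyset)$ is the optimal value of (DRSP), $v(\Omega)=-\infty$, and $v$ is non-increasing under inclusion. For a vector $\boldsymbol\pi$ indexed by scenarios, we write $\pi(\mathcal F):=\sum_{\omega\in\mathcal F}\pi_\omega$.

### 2.1 Motivating example

*Example 1* The inventory problem in [25, Example 2] has four scenarios. Scenarios 2 and 3 are effective. Scenarios 1 and 4 are ineffective separately and effective together. With $\boldsymbol\pi=(\frac12,1,1,\frac12)$, a set is effective exactly when $\pi(\mathcal F)\ge1$. Note that the two ineffective scenarios need positive scores.

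A single threshold is not always enough. Let $\mathbb X=[0,1]$, let the four costs be $x,\ x,\ 1-x,\ 1-x$, and let $\mathcal P$ contain all distributions. Then $\{1,2\}$ and $\{3,4\}$ are effective, while $\{1,3\}$ and $\{2,4\}$ are not. Both pairs of sets have total score $\pi(\Omega)$, so no threshold separates them. □

### 2.2 Definition and properties

Throughout, a *level* is a real number $t\le v(\emptyset)$.

**Definition 1** A set $\mathcal F$ is *effective at level $t$* if $v(\mathcal F)<t$, and *ineffective* otherwise. A vector $\boldsymbol\pi\in[0,1]^\Omega$ is a *score vector with factor $\alpha$* at level $t$ if

$$\pi(\mathcal F)\ge1\ \text{ for every effective }\mathcal F,\qquad \pi(\mathcal F)\le\alpha\ \text{ for every ineffective }\mathcal F.$$

The level $t=v(\emptyset)$ gives the notion of [25]. The level $t=v(\emptyset)-\delta$ asks for a decrease of more than $\delta$. We omit the level when it is fixed.

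The obstruction in Example 1 is of the only possible kind. Consider a list $\mathcal W_1,\dots,\mathcal W_N$ of effective sets and a list $\mathcal L_1,\dots,\mathcal L_K$ of ineffective sets, with $K\ge1$ and repetitions allowed. We call this an *$(N,K)$-exchange* if no scenario occurs more often in the first list than in the second. The next fact is a standard duality for simple games; see [16,27].

**Proposition 1** *If $N\le\alpha K$ for every $(N,K)$-exchange, then there is a score vector with factor $\alpha$. If the inequality is always strict, there is one with a factor smaller than $\alpha$.*

*Proof* Minimize $\alpha'$ over $\boldsymbol\pi\ge0$, subject to $\pi(\mathcal W)\ge1$ for effective $\mathcal W$ and $\pi(\mathcal L)\le\alpha'$ for ineffective $\mathcal L$. Since $\emptyset$ is ineffective, this linear program is feasible and bounded. Its dual is

$$\max_{\lambda,\mu\ge0}\Big\{\sum_{\mathcal W}\lambda_{\mathcal W}:\ \sum_{\mathcal L}\mu_{\mathcal L}=1,\ \ \sum_{\mathcal W\ni\omega}\lambda_{\mathcal W}\le\sum_{\mathcal L\ni\omega}\mu_{\mathcal L}\ \ \forall\omega\Big\}.$$

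Multiplying a rational optimal solution by a common denominator $K$ gives an $(N,K)$-exchange in which $N/K$ is the optimal value. Finally, replacing each optimal $\pi_\omega$ by $\min\{1,\pi_\omega\}$ preserves all constraints. □

Our lower bounds on the factor use the following observation.

**Proposition 2** *Let $\Omega$ be partitioned into $J$ groups of size $g$. Suppose that a set is effective exactly when it contains a whole group. Then every score vector has factor at least $J(1-1/g)$.*

*Proof* Each group has total score at least 1. Omit a lowest-scoring member from each group. The remaining set is ineffective and has score at least $J(1-1/g)$. □

## 3 DRSP with separable ambiguity sets

We write DRSP-S for (DRSP) with an ambiguity set of the form

$$\mathcal P=\Big\{\mathbf p:\ 0\le p_\omega\le u_\omega\ \ \forall\omega,\quad \sum_\omega p_\omega=1,\quad \sum_\omega\psi_{j\omega}(p_\omega)\le\rho_j,\ \ j=1,\dots,r\Big\}, \tag{1}$$

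where $u_\omega<\infty$ and each $\psi_{j\omega}$ is convex and continuous on $[0,u_\omega]$. By shifting $\rho_j$, we may assume that $\psi_{j\omega}(0)=0$. We put

$$d:=m+r+2 .$$

### 3.1 Examples

Let $\mathbf q$ be a nominal distribution. The CVaR at level $\gamma<1$ corresponds to $r=0$ and $u_\omega=q_\omega/(1-\gamma)$.

A $\phi$-divergence ball [5], with $\phi$ convex, finite and continuous on $[0,\infty)$, has $r=1$ and terms $q_\omega\phi(p_\omega/q_\omega)$. If $q_\omega=0$, the term is $p_\omega\lim_{s\to\infty}\phi(s)/s$, or we set $u_\omega=0$ when the limit is infinite. This covers the total variation, Kullback–Leibler, Hellinger and modified $\chi^2$ distances, all with $d=m+3$. Each additional moment inequality raises $r$ by one.

We call an instance *polyhedral* if $\mathbb X$ is a polytope given by inequalities, the $h_\omega$ are the costs of a two-stage stochastic linear program, the $\psi_{j\omega}$ are explicitly given piecewise linear functions, and all data are rational. The second-stage dimensions do not enter $d$.

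### 3.2 Geometric interpretation

Identify the affine functions on $\mathbb R^m$ with $\mathbb R^{m+1}$. For each $\omega$, fix a compact convex set $\mathcal M_\omega$ of affine functions such that

$$h_\omega(x)=\max_{a\in\mathcal M_\omega}a(x),\qquad x\in\mathbb X .$$

One choice is the closed convex hull of the subgradient linearizations of $h_\omega$ at points of $\mathbb X$. Let $\bar\psi\ge0$ be an upper bound on all the $\psi_{j\omega}$, and define the following subsets of $\mathbb R\times\mathbb R^{m+1}\times\mathbb R^r=\mathbb R^d$:

$$\begin{aligned}
\mathcal A_\omega&:=\{(p,b,y):\ 0\le p\le u_\omega,\ \ b\in p\mathcal M_\omega,\ \ \psi_{j\omega}(p)\le y_j\le\bar\psi\ \ \forall j\},\\
\mathcal C&:=\{(1,b,y):\ b(x)\ge t\ \ \forall x\in\mathbb X,\ \ y\le\rho\}.
\end{aligned}$$

Each $\mathcal A_\omega$ is compact and convex and contains the origin. The set $\mathcal C$ is closed and convex.

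**Proposition 3** *For DRSP-S, a set $\mathcal F$ is ineffective if and only if the Minkowski sum $\sum_{\omega\notin\mathcal F}\mathcal A_\omega$ meets $\mathcal C$.*

*Proof* Let $\mathcal G$ be the set of affine functions $\sum_\omega b_\omega$ with $b_\omega\in p_\omega\mathcal M_\omega$ and $\mathbf p\in\mathcal P^{\mathrm A}(\mathcal F)$. The sum meets $\mathcal C$ exactly when some $b\in\mathcal G$ satisfies $b\ge t$ on $\mathbb X$. If $\mathcal G$ is empty, then $v(\mathcal F)=-\infty$. Otherwise $\mathcal G$ is compact and convex, and the minimax theorem gives

$$v(\mathcal F)=\min_{x\in\mathbb X}\max_{b\in\mathcal G}b(x)=\max_{b\in\mathcal G}\min_{x\in\mathbb X}b(x).\qquad\square$$

## 4 Scoring scenarios for DRSP-S

We state the main results in Sect. 4.1 and prove them in Sect. 4.2.

### 4.1 Main results

The results fall into three groups: the existence of scores (Theorem 1), their computation (Theorem 2), and the selection of the most effective sets (Theorems 3 and 4).

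**Theorem 1** (Existence of scores) *Consider DRSP-S.*

*(i) At every level there is a score vector with a factor smaller than $d$. Thus, for all $\mathcal F\subseteq\Omega$,*

$$\pi(\mathcal F)<1\ \Longrightarrow\ v(\mathcal F)\ge t,\qquad\qquad \pi(\mathcal F)\ge d\ \Longrightarrow\ v(\mathcal F)<t .$$

*(ii) A union of $K\ge1$ ineffective sets contains at most $d(K-1)$ pairwise disjoint effective sets.*

*(iii) For all $m$, $r$ and $\alpha<d$, there are an instance and a level that admit no score vector with factor $\alpha$.*

No smoothness, uniqueness or constraint qualification is assumed. Part (ii) limits the phenomenon found in [25, Example 2]. Two ineffective sets can combine into an effective one, but their union never contains more than $d$ disjoint effective sets, however large it is.

The linear program in Proposition 1 has $2^n$ constraints. The next theorem avoids it at the price of a constant.

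**Theorem 2** (Computation of scores) *Consider DRSP-S, a level $t$, and $\varepsilon\in(0,1]$. One can compute $\boldsymbol\pi\in[0,1]^\Omega$ and $\hat x\in\mathbb X$ such that, for all $\mathcal F\subseteq\Omega$,*

*(i) $\pi(\mathcal F)<1$ implies $v(\mathcal F)\ge t$, and*

*(ii) $\pi(\mathcal F)\ge(3+\varepsilon)d$ implies $f^{\mathrm A}(\hat x;\mathcal F)<t$.*

*The computation solves at most $d+2+25\varepsilon^{-2}d\ln d$ convex programs, each containing at most two copies of every $\mathcal A_\omega$. It also solves auxiliary linear programs that do not involve the cost functions, polynomially many in $n$, $d$ and $1/\varepsilon$. For polyhedral instances the running time is polynomial in the input size and $1/\varepsilon$.*

The decision $\hat x$ does not depend on $\mathcal F$. It can be prepared in advance, and it beats the level once any set of sufficient total score has been ruled out.

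Now suppose that ruling out scenario $\omega$ has a price $\kappa_\omega\ge0$. Natural choices are $\kappa_\omega=1$ and $\kappa_\omega=q_\omega$.

**Theorem 3** (Most effective sets) *Consider DRSP-S, let $\varepsilon\in(0,1]$, and put $\beta:=(3+\varepsilon)d+1$.*

*(i) At every level, at most $n$ applications of Theorem 2 and $n$ feasibility tests give an effective set whose price is at most $\beta$ times that of the cheapest effective set.*

*For polyhedral instances with rational prices and budgets, the following can be found in time polynomial in the input size and $1/\varepsilon$:*

*(ii) for any budget $B\ge0$, a set $\mathcal F$ with $\kappa(\mathcal F)\le\beta B$ and $v(\mathcal F)\le\min\{v(\mathcal F'):\kappa(\mathcal F')\le B\}$;*

*(iii) an ordering of $\Omega$ such that, for every $k\ge1$, the set $\mathcal F$ of its first $\min\{n,\lfloor4\beta k\rfloor\}$ scenarios satisfies $v(\mathcal F)\le\min\{v(\mathcal F'):|\mathcal F'|\le k\}$.*

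To state a lower bound, consider the following black-box model. An algorithm knows $\mathbb X$, $\mathcal P$ and $t$, but not the sets $\mathcal M_\omega$. It may submit to a solver any optimization problem in which these sets occur only in constraints of the form $b\in p\mathcal M_\omega$ with $p\ge0$, provided that the optimum is attained whenever the problem is feasible. The solver returns some optimal solution or reports infeasibility. Each such constraint counts as one *query*.

Evaluating $h_\omega(x)$ together with a subgradient takes one query. The algorithm of Theorem 3(i) fits this model and makes polynomially many queries.

**Theorem 4** (Lower bound) *Let $1\le k\le m$, and consider a randomized algorithm that makes at most $T$ queries. There are a solver and an instance, with $n=m$ scenarios and $\mathcal P$ the set of all distributions, that have the following property. The instance has an effective set of size $k$, but the algorithm returns an effective set of size at most $m/15$ with probability at most $(T+1)2^{-k}$.*

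If $T$ is polynomial in $m$, we can take $k=O(\log m)$. The best ratio attainable with constant probability is therefore $\Omega(m/\log m)$, already for the total variation ball of radius 1.

*Remark 1* The factors in Theorems 1(i), 2 and 3(i) use only the description in Proposition 3. They hold for any compact convex sets $\mathcal A_\omega\subset\mathbb R^d$ containing the origin and any closed convex $\mathcal C$ that meets their sum. For example, they apply with $d=m+1$ to deleting terms from a sum of nonnegative convex losses, by taking $\mathcal A_\omega=\operatorname{conv}(\{0\}\cup\mathcal M_\omega)$. They also apply to deleting bounded nonnegative variables from a linear program with $d-1$ rows, where the $\mathcal A_\omega$ are segments.

### 4.2 Proofs

#### 4.2.1 Proof of existence

We use Tverberg's theorem [28]: any list of at least $d(K-1)+1$ points in an affine space of dimension $d-1$ can be split into $K$ parts whose convex hulls have a common point.

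**Lemma 1** *For DRSP-S, every $(N,K)$-exchange satisfies $N\le d(K-1)$.*

*Proof* For $z\in\mathbb R^d$, let

$$\sigma_\omega(z):=\max_{a\in\mathcal A_\omega}z^\top a,\qquad \tau(z):=\inf_{c\in\mathcal C}z^\top c .$$

Each $\sigma_\omega$ is convex and nonnegative, and $\tau$ is concave. By Proposition 3, each ineffective set $\mathcal L_l$ satisfies

$$\sum_{\omega\notin\mathcal L_l}\sigma_\omega(z)\ge\tau(z)\qquad\text{for all }z. \tag{2}$$

By Proposition 3 and strict separation, each effective set $\mathcal W_i$ has a vector $z_i$ with

$$\sum_{\omega\notin\mathcal W_i}\sigma_\omega(z_i)<\tau(z_i).$$

Fix $c^0\in\mathcal C$. Then $z_i^\top c^0\ge\tau(z_i)>0$, so we may scale each $z_i$ to satisfy $z_i^\top c^0=1$. The $z_i$ now lie in an affine space of dimension $d-1$.

Suppose that $N>d(K-1)$. Tverberg's theorem gives a partition $I_1,\dots,I_K$ of the indices and a point $z$ that is a convex combination $\sum_{i\in I_l}\lambda_iz_i$ for every $l$. Put $\mathcal U_l:=\bigcup_{i\in I_l}\mathcal W_i$. Then

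$$\sum_{\omega\notin\mathcal U_l}\sigma_\omega(z)\le\sum_{i\in I_l}\lambda_i\sum_{\omega\notin\mathcal W_i}\sigma_\omega(z_i)<\sum_{i\in I_l}\lambda_i\tau(z_i)\le\tau(z). \tag{3}$$

Summing (2) and (3) over $l$ gives

$$\sum_{l=1}^K\sum_{\omega\in\mathcal U_l}\sigma_\omega(z)>\sum_{l=1}^K\sum_{\omega\in\mathcal L_l}\sigma_\omega(z).$$

However, a scenario occurs no more often among the $\mathcal U_l$ than among the $\mathcal W_i$, and hence no more often than among the $\mathcal L_l$. Since $\sigma_\omega(z)\ge0$, this is a contradiction. □

*Proof of Theorem 1* Part (i) follows from Lemma 1 and Proposition 1. In part (ii), the disjoint effective sets and the $K$ ineffective sets form an exchange, so Lemma 1 applies.

For part (iii), take $d$ groups of $g$ scenarios each, named $G_0,\dots,G_m$, $R_1,\dots,R_r$ and $E$. Write $x_0:=1-\sum_{i=1}^mx_i$ and let $\mathbb X:=\{x:x_0,\dots,x_m\ge0\}$. Put $h_\omega(x)=x_i$ on $G_i$ and $h_\omega=0$ elsewhere. Let $t:=1/(dg)$, set $u_\omega=1$ on $E$ and $u_\omega=t$ elsewhere, and impose the $r$ constraints $p(R_j)\ge t$.

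By the minimax theorem, $\mathcal F$ is ineffective exactly when some $\mathbf p\in\mathcal P^{\mathrm A}(\mathcal F)$ has $p(G_i)\ge t$ for all $i$. This requires a surviving scenario in each $G_i$ and each $R_j$. It also requires one in $E$, because the other groups can carry at most $(d-1)/d$ of the probability.

Conversely, if every group has a survivor, put mass $t$ on one survivor of each group other than $E$, and put the rest on a survivor in $E$. Proposition 2 now bounds the factor below by $d(1-1/g)$, and $g$ is arbitrary. □

#### 4.2.2 Proof of the computation of scores

A *zonotope* is a finite Minkowski sum of segments $[-b,b]$, and the vectors $b$ are its *generators*. For a zonotope $Z$, let

$$\|y\|_Z:=\inf\{\lambda\ge0:y\in\lambda Z\}.$$

This gauge is infinite outside the span of $Z$. Evaluating it is a linear program, and these are the auxiliary linear programs in Theorem 2.

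A *design* consists of points $c_\omega$ and zonotopes $Z_\omega=\sum_k[-b_{\omega k},b_{\omega k}]$ such that

$$c_\omega+Z_\omega\subseteq\mathcal A_\omega\ \ \forall\omega,\qquad\sum_\omega c_\omega\in\mathcal C .$$

The points $c_\omega$ certify that $v(\emptyset)\ge t$, and $Z:=\sum_\omega Z_\omega$ is slack in this certificate. We define

$$\pi_\omega:=\min\Big\{1,\ \|c_\omega\|_Z+\sum_k\|b_{\omega k}\|_Z\Big\}. \tag{4}$$

The first term measures the slack needed to replace scenario $\omega$. The second measures the slack that disappears with it.

**Lemma 2** *For every design, $\pi(\mathcal F)<1$ implies that $\mathcal F$ is ineffective.*

*Proof* Put $\lambda:=\sum_{\omega\in\mathcal F}\|c_\omega\|_Z$ and $\mu:=\sum_{\omega\in\mathcal F}\sum_k\|b_{\omega k}\|_Z$. No score in $\mathcal F$ is truncated, so $\lambda+\mu<1$. We have $\sum_{\omega\in\mathcal F}Z_\omega\subseteq\mu Z$. Subtracting support functions gives $(1-\mu)Z\subseteq\sum_{\omega\notin\mathcal F}Z_\omega$. Therefore

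$$\sum_{\omega\in\mathcal F}c_\omega\in\lambda Z\subseteq\sum_{\omega\notin\mathcal F}Z_\omega .$$

Hence the point $\sum_{\omega\in\Omega}c_\omega\in\mathcal C$ lies in $\sum_{\omega\notin\mathcal F}(c_\omega+Z_\omega)\subseteq\sum_{\omega\notin\mathcal F}\mathcal A_\omega$. Proposition 3 completes the proof. □

It remains to find a design in which no ineffective set has a large score. We test this with the convex program

$$\Gamma:=\max_{\boldsymbol\theta,\mathbf a}\Big\{\sum_\omega\theta_\omega\min\{1,\|c_\omega\|_Z\}:\ \boldsymbol\theta\in[0,1]^\Omega,\ \ a_\omega\in(1-\theta_\omega)\mathcal A_\omega,\ \ \sum_\omega a_\omega\in\mathcal C\Big\}. \tag{5}$$

The indicator vector of every ineffective set is a feasible value of $\boldsymbol\theta$. When $\Gamma$ is large, the optimal solution of (5) lets us increase the volume of $Z$. The use of volume as a potential follows rounding algorithms for polytopes [21,23].

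---

**Algorithm 1** Scenario scores

**STEP 0. Initialization.** Take the design given by Lemma A-2, and set $s:=\varepsilon/(12d)$.

**STEP 1. Test.** Solve (5) to obtain $\Gamma$, $\boldsymbol\theta$ and $\mathbf a$. If $\Gamma<(2+\varepsilon)d$, stop and output (4).

**STEP 2. Update.** For every $\omega$, replace $(c_\omega,Z_\omega)$ by
$$c'_\omega:=(1-s)c_\omega+sa_\omega,\qquad Z'_\omega:=(1-2s)Z_\omega+s\theta_\omega[-c_\omega,c_\omega].$$
Go to STEP 1.

---

*Proof of Theorem 2* We first check that the update gives a design. Convexity of $\mathcal C$ gives $\sum_\omega c'_\omega\in\mathcal C$. Since $\mathcal A_\omega$ is convex and contains $0$ and $c_\omega$,

$$\begin{aligned}
c'_\omega+Z'_\omega&=(1-2s)(c_\omega+Z_\omega)+s\,[(1-\theta_\omega)c_\omega,\,(1+\theta_\omega)c_\omega]+sa_\omega\\
&\subseteq(1-2s)\mathcal A_\omega+s(1+\theta_\omega)\mathcal A_\omega+s(1-\theta_\omega)\mathcal A_\omega=\mathcal A_\omega .
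\end{aligned}$$

Part (i) therefore follows from Lemma 2.

Next we bound the number of updates. The zonotope $Z$ of every design lies in the compact, convex, symmetric set

$$\mathcal B:=\Big\{\sum_\omega b_\omega:\ c_\omega\pm b_\omega\in\mathcal A_\omega\ \ \forall\omega,\ \text{ for some }(c_\omega)\text{ with }\sum_\omega c_\omega\in\mathcal C\Big\}. \tag{6}$$

Let $V$ be the span of $\mathcal B$. Because the update gives a design, every vector $\theta_\omega c_\omega$ belongs to $V$. If $V=\{0\}$, it follows that $\Gamma=0$, and the algorithm stops at once.

Otherwise, measure volumes in $V$. Initially $\operatorname{vol}Z\ge d^{-d}\operatorname{vol}\mathcal B>0$, by Lemma A-2. In an update we have $\sum_\omega\|\theta_\omega c_\omega\|_Z\ge\Gamma\ge(2+\varepsilon)d$. Applying Lemma A-1(i) to $(1-2s)Z$ gives

$$\frac{\operatorname{vol}Z'}{\operatorname{vol}Z}\ge(1-2s)^d(1+s\Gamma)\ge\Big(1-\frac\varepsilon6\Big)\Big(1+\frac\varepsilon6+\frac{\varepsilon^2}{12}\Big)\ge1+\frac{\varepsilon^2}{24}.$$

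Since $Z\subseteq\mathcal B$ throughout and $\ln(1+\varepsilon^2/24)\ge\varepsilon^2/25$, there are at most $25\varepsilon^{-2}d\ln d$ updates.

Now put $\alpha:=(3+\varepsilon)d$. At termination, Lemma A-1(ii) shows that every feasible point of (5) satisfies $\sum_\omega\pi_\omega\theta_\omega\le\Gamma+d<\alpha$. Hence the compact convex set

$$\mathcal D:=\Big\{\sum_\omega a_\omega:\ \boldsymbol\theta\in[0,1]^\Omega,\ \ \sum_\omega\pi_\omega\theta_\omega\ge\alpha,\ \ a_\omega\in(1-\theta_\omega)\mathcal A_\omega\Big\}$$

does not meet $\mathcal C$. Let $\mathcal G:=\{b:(1,b,y)\in\mathcal D\text{ for some }y\le\rho\}$. This set is compact and convex, and each of its members has minimum less than $t$ on $\mathbb X$. Let $\hat x$ minimize $\max_{b\in\mathcal G}b(x)$ over $\mathbb X$, with $\hat x$ arbitrary if $\mathcal G$ is empty. By the minimax theorem, $b(\hat x)<t$ for all $b\in\mathcal G$.

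Suppose that $\pi(\mathcal F)\ge\alpha$ and $\mathbf p\in\mathcal P^{\mathrm A}(\mathcal F)$. Choose $\ell_\omega\in\mathcal M_\omega$ with $\ell_\omega(\hat x)=h_\omega(\hat x)$. Taking $\boldsymbol\theta$ to be the indicator of $\mathcal F$ shows that $\sum_\omega p_\omega\ell_\omega\in\mathcal G$. Thus $\sum_\omega p_\omega h_\omega(\hat x)<t$, which proves (ii).

We have solved $d$ convex programs in STEP 0, one in each test, and one for $\hat x$. The claim for polyhedral instances is Lemma A-3. □

#### 4.2.3 Proof of the selection results

We use the primal-dual scheme for covering problems [3,10]. The scores take the place of the knapsack-cover inequalities used in [10].

*Proof of Theorem 3* (i) Start with $\mathcal F_0=\emptyset$ and residual prices equal to $\boldsymbol\kappa$. While $\mathcal F_j$ is ineffective, proceed as follows.

Apply Theorem 2 to the instance with $u_\omega=0$ for $\omega\in\mathcal F_j$, and call the scores $\boldsymbol\pi^j$. A set $\mathcal W$ is effective for that instance exactly when $\mathcal W\cup\mathcal F_j$ is effective for the original one. We may therefore set $\pi^j_\omega=0$ on $\mathcal F_j$ and still have a score vector with factor $\beta-1$. Some score is positive, because $\Omega$ is effective.

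Subtract $y_j\boldsymbol\pi^j$ from the residual prices, with the largest $y_j\ge0$ that keeps them nonnegative. Obtain $\mathcal F_{j+1}$ by adding to $\mathcal F_j$ one scenario with positive score and zero residual price.

After $J\le n$ rounds we reach an effective set $\mathcal F_J$. By construction,

$$\kappa_\omega\ge\sum_{j<J}y_j\pi^j_\omega\quad\text{for all }\omega,\qquad\text{with equality on }\mathcal F_J .$$

For $j<J$, the set $\mathcal F_{J-1}$ is ineffective and contains $\mathcal F_j$. Hence $\pi^j(\mathcal F_J)\le\pi^j(\mathcal F_{J-1})+1\le\beta$. Every effective set $\mathcal W$ satisfies $\pi^j(\mathcal W)\ge1$. Therefore

$$\kappa(\mathcal F_J)=\sum_{j<J}y_j\pi^j(\mathcal F_J)\le\beta\sum_{j<J}y_j\pi^j(\mathcal W)\le\beta\,\kappa(\mathcal W).$$

(ii) Each finite $v(\mathcal F)$ is the value of a linear program of polynomial size. We can thus compute an integer $\Lambda$ of polynomial bit length such that all finite values lie in $(-\Lambda,\Lambda)$ and distinct values differ by more than $1/\Lambda$.

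Let $v_B:=\min\{v(\mathcal F'):\kappa(\mathcal F')\le B\}$. Call $t$ *successful* if part (i) returns a set of price at most $\beta B$, where we return $\emptyset$ for $t>v(\emptyset)$. Every $t>v_B$ is successful.

If $-\Lambda$ is successful, the returned set has value $-\infty$ and we are done. Otherwise, bisection on $[-\Lambda,\Lambda]$ finds an unsuccessful $t^-$ and a successful $t^+$ with $t^+-t^-\le1/\Lambda$. Then $t^-\le v_B$. The set returned at $t^+$ has $v(\mathcal F)<v_B+1/\Lambda$, and hence $v(\mathcal F)\le v_B$.

(iii) Apply (ii) with unit prices and budgets $1,2,4,\dots,2^{\lceil\log_2n\rceil}$. List the resulting sets in this order, skip repeated scenarios, and append those that remain. Given $k\le n$, choose $i$ with $k\le2^i<2k$. The set for budget $2^i$ is listed within the first $\beta(2^{i+1}-1)<4\beta k$ positions. Monotonicity of $v$ completes the proof. □

*Proof of Theorem 4* Let $\Omega=\{1,\dots,m\}$, let $\mathbb X$ be the probability simplex in $\mathbb R^m$, and let $t=1$. For a $k$-element set $O\subseteq\Omega$, define

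$$S_0:=\{a\in[0,1]^m:a(\Omega)\le m/15\},\qquad S_O:=\{a\in S_0:a(O)\le k/2\}.$$

For $S=S_0$ or $S=S_O$, consider the instance with

$$\mathcal M_\omega:=\{x\mapsto mx_\omega+a^\top x:\ a\in S\}.$$

If the indicator vector of $\mathcal F$ belongs to $S$, then for every $x\in\mathbb X$,

$$f^{\mathrm A}(x;\mathcal F)\ge\max_{\omega\notin\mathcal F}mx_\omega+x(\mathcal F)\ge1 .$$

So $\mathcal F$ is ineffective; in particular $t\le v(\emptyset)$. In the instance $S_O$, the uniform vector on $O$ gives $v(O)\le1/2$, so $O$ is effective.

Choose $O$ uniformly at random. For a fixed $a\in S_0$, the inequalities of Markov and Maclaurin and the bound $16^{a_\omega}\le1+15a_\omega$ give

$$\Pr\{a\notin S_O\}\le4^{-k}\,\mathbb E\prod_{\omega\in O}16^{a_\omega}\le4^{-k}\Big(\frac1m\sum_\omega16^{a_\omega}\Big)^k\le2^{-k}. \tag{7}$$

Fix a solver for $S_0$. Passing from $S_0$ to $S_O$ only shrinks the feasible region of a submitted problem. An infeasibility report therefore stays correct, and an optimal solution that stays feasible stays optimal. Let the solver for $S_O$ repeat the answer for $S_0$ in these cases.

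Fix the random bits of the algorithm and run it on $S_0$. The answers involve at most $T$ vectors $a\in S_0$. If the output has size at most $m/15$, its indicator is one more such vector. By (7), all of these vectors lie in $S_O$ except with probability $(T+1)2^{-k}$. When they do, the run on $S_O$ is identical, and its output is either ineffective or larger than $m/15$. Averaging over the random bits yields a set $O$ with the required property. □

## 5 Extensions and counterexamples

In this section we examine what remains true without separability and without convexity of $\mathbb X$. The results concern existence only.

### 5.1 Spectral risk measures and integer decisions

A spectral risk measure [1] corresponds to the ambiguity set

$$\mathcal P=\{\mathbf p\ge0:\ p(\Omega)=1,\ \ p(S)\le\Phi(q(S))\ \ \forall S\subseteq\Omega\}, \tag{8}$$

where $\Phi$ is concave and non-decreasing on $[0,1]$, with $\Phi(0)=0$ and $\Phi(1)=1$. Let $q_{\min}$ be the smallest positive nominal probability.

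We also allow a non-empty feasible set $\mathbb X=\mathbb Y\cap(\mathbb Z^{m_1}\times\mathbb R^{m-m_1})$. Here $\mathbb Y$ is convex and compact, and the costs are convex and real-valued on an open convex set containing $\mathbb Y$. Put $H:=1$ if $m_1=0$, and $H:=2^{m_1}(m-m_1+1)$ otherwise.

**Theorem 5** *In this setting, every level admits a score vector with factor $(m+1)H\alpha_0$, where*

*(i) $\alpha_0=r+2$ for the separable ambiguity set (1), and*

*(ii) $\alpha_0=1+\ln(1/q_{\min})$ for the spectral ambiguity set (8).*

*Proof* Proposition 1 does not use convexity, so it suffices to bound $N/K$ for an $(N,K)$-exchange with $N\ge1$. Choose $x_i\in\mathbb X$ with $f^{\mathrm A}(x_i;\mathcal W_i)<t$. We claim that there are $N'\ge N/((m+1)H)$ disjoint sublists of $x_1,\dots,x_N$ whose convex hulls share a point $x\in\mathbb X$.

For $m_1=0$ this is Tverberg's theorem. For $m_1\ge1$ we use the centerpoint argument of [4,13]. It rests on the mixed-integer Helly theorem [2,19]: if any $H$ or fewer members of a finite family of convex sets share a point of $\mathbb Z^{m_1}\times\mathbb R^{m-m_1}$, then all members do.

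Consider the convex hulls of all sublists that omit fewer than $N/H$ entries. Any $H$ of these sublists share an entry. Hence all the hulls share a mixed-integer point $x$, which lies in $\mathbb X$. As long as fewer than $N/H$ entries have been used, Carathéodory's theorem gives at most $m+1$ unused entries whose hull contains $x$. This proves the claim.

For each sublist, let $\mathcal U_l$ be the union of the corresponding sets $\mathcal W_i$. Convexity in the decision and monotonicity in the set give $f^{\mathrm A}(x;\mathcal U_l)<t$. Also, $f^{\mathrm A}(x;\mathcal L_l)\ge v(\mathcal L_l)\ge t$. The sets $\mathcal U_l$ and $\mathcal L_l$ thus form an $(N',K)$-exchange for the problem with the decision fixed at $x$. It remains to show that $N'\le\alpha_0K$. In case (i), this is Lemma 1 with $m=0$.

In case (ii), number the scenarios so that $h_1\ge\dots\ge h_n$ at $x$. Put $T_j:=\{1,\dots,j\}$ and $y^{\mathcal F}_j:=q(\mathcal F\cap T_j)$. On the box $\prod_j[0,q(T_j)]$, define

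$$G(y):=h_n+\sum_{j<n}(h_j-h_{j+1})\,\Phi\big(q(T_j)-y_j\big)\quad\text{if }\Phi(1-y_n)=1, \tag{9}$$

and $G(y):=-\infty$ otherwise. Then $f^{\mathrm A}(x;\mathcal F)=G(y^{\mathcal F})$. Indeed, every $\mathbf p\in\mathcal P^{\mathrm A}(\mathcal F)$ satisfies $p(T_j)\le\Phi(q(T_j\setminus\mathcal F))$ for all $j$. If $\Phi(q(\Omega\setminus\mathcal F))=1$, the greedy vector of the submodular function $S\mapsto\Phi(q(S\setminus\mathcal F))$ is feasible and attains all these bounds [15].

The function $G$ is concave and non-increasing. Hence the average $\bar y$ of the vectors $y^{\mathcal L_l}$ has $G(\bar y)\ge t$, and each $\mathcal U_l$ has an index $j$ with $y^{\mathcal U_l}_j>\bar y_j$. For that index, $y^{\mathcal U_l}_j\ge\max\{\bar y_j,q_{\min}\}$.

Set $w_i:=q_i/\max\{\bar y_i,q_{\min}\}$. Since $\bar y_i$ is non-decreasing in $i$, we have $w(\mathcal U_l)\ge1$. With $\bar y_0:=0$, the exchange property gives

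$$\frac{N'}K\le\frac1K\sum_{l=1}^Kw(\mathcal L_l)=\sum_{i=1}^n\frac{\bar y_i-\bar y_{i-1}}{\max\{\bar y_i,q_{\min}\}}\le\int_0^1\frac{ds}{\max\{s,q_{\min}\}}=1+\ln\frac1{q_{\min}}.\qquad\square$$

### 5.2 Limits of additive scores

The first two examples show that the exponential and logarithmic terms in Theorem 5 are each necessary. We do not claim that their product with $m+1$ is optimal.

*Example 2 (Integer decisions)* Let $\mathbb X=\{0,1\}^m$, let $\mathcal P$ contain all distributions, and let $t=1$. For each $e\in\{0,1\}^m$, create $g$ scenarios whose cost is one minus the Hamming distance from $x$ to $e$. This cost is affine in $x$. A set is effective exactly when it contains all the scenarios of some $e$. By Proposition 2, the factor is at least $2^m(1-1/g)$. □

*Example 3 (Spectral risk measures)* Take $n=J(J+1)$ equally likely scenarios, in blocks $B_1,\dots,B_{J+1}$ of size $J\ge2$. Put $\eta:=1/(2J^3)$. Give $B_j$ the constant cost $\sum_{i=j}^J\eta^{-i}$, which is zero for $j=J+1$. Define

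$$k_l:=lJ-l+1,\qquad\varphi(i):=\sum_{l=1}^J\eta^l\min\{i,k_l\},\qquad\Phi(s):=\frac{\varphi(ns)}{\varphi(n)}.$$

Write $N_j:=|\mathcal F\cap(B_1\cup\dots\cup B_j)|$. When $v(\mathcal F)$ is finite, (9) gives

$$\varphi(n)\big(v(\emptyset)-v(\mathcal F)\big)=\sum_{j,l=1}^J\eta^{l-j}\big(\min\{jJ,k_l\}-\min\{jJ-N_j,k_l\}\big).$$

Take $t:=v(\emptyset)-1/(2\varphi(n))$. For $j\le J$, any $j$ scenarios from $B_j$ form an effective set, since the term with $l=j$ equals 1. So $B_j$ contains a scenario with score at least $1/j$.

Choose such a scenario from each of $B_2,\dots,B_J$. The resulting set leaves at least $k_J$ scenarios, so its value is finite, and it has $N_j=j-1$. All terms with $l\le j$ vanish, and the others total at most $J^3\eta=1/2$. The set is therefore ineffective, and the factor is at least

$$\sum_{j=2}^J\frac1j\ge\frac12\ln n-\ln2.\qquad\square$$

*Example 4 (Wasserstein balls)* Place $n=2J$ equally likely scenarios on the real line, in pairs $\{j(J+1),\,j(J+1)+1\}$ for $j=1,\dots,J$. Let $\mathcal P$ consist of the distributions on these points within 1-Wasserstein distance $1/2$ of $\mathbf q$. Let all costs be zero, and let $t=0$.

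Removing at most one point from each pair requires transport cost at most $1/2$. Removing a whole pair requires moving mass $1/J$ over a distance of at least $J$, which makes the assessment problem infeasible. By Proposition 2, the factor is at least $n/4$. By [18], no simple game on $n$ players requires a larger factor. □

## 6 Discussion and future research

We studied the joint effect of removing scenarios from a convex distributionally robust program with finite support. The main conclusions are these:

- With $r$ separable constraints, effectiveness at a given level is described by additive scores up to the factor $d=m+r+2$, which is sharp for this class.
- Scores with factor $(3+\varepsilon)d$ can be computed without enumerating assessment problems. They lead to near-cheapest effective sets and, for polyhedral models, to one ranking that serves every budget.
- Spectral risk measures and integer decisions admit scores with larger factors. Wasserstein balls do not admit a factor independent of $n$.

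The scores depend on the level, and they leave sets with total score between the two thresholds unclassified. They are therefore most informative when the first stage is small relative to the number of scenarios. The value $\Gamma$ in (5) gives an instance-specific bound on the factor, and we have not tested how small it is in applications.

Several questions remain open. We do not know whether the sharp factor $d$ can be attained in polynomial time, or whether the scores of Theorem 5 can be computed efficiently. It would also be useful to find conditions under which the scenario paths of a multistage problem [26] admit scores.

## Appendix

Section A-1 contains the two geometric lemmas used in the proof of Theorem 2. Section A-2 treats the running time.

### A-1 Volume estimates

Part (ii) of the first lemma is the known bound on total $\ell_1$ sensitivity; compare [12]. We include a proof because it follows at once from part (i).

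**Lemma A-1** *Let $Z=\sum_k[-b_k,b_k]$ span a space $V$ of dimension $e\ge1$, and measure volumes in $V$.*

*(i) For $y_1,\dots,y_N\in V$,*
$$\operatorname{vol}\Big(Z+\sum_i[-y_i,y_i]\Big)\ge\Big(1+\sum_i\|y_i\|_Z\Big)\operatorname{vol}Z .$$

*(ii) $\sum_k\|b_k\|_Z\le e$. This also holds, trivially, for $e=0$.*

*Proof* Consider first a single vector $y\ne0$, of Euclidean length $|y|$. The difference of two points of $Z$ has gauge at most 2, so every chord of $Z$ parallel to $y$ has length at most $2|y|/\|y\|_Z$. Adding $[-y,y]$ lengthens each such chord by $2|y|$. By Fubini's theorem, the volume grows by at least $\|y\|_Z\operatorname{vol}Z$.

The volume of a zonotope in $V$ is $2^e$ times the sum of the absolute determinants of all $e$-element sublists of its generators. Keeping only the sublists that contain at most one $y_i$ shows that the gain from all the segments is at least the sum of their individual gains. This proves (i).

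Taking $y_k=sb_k$ in (i) gives $(1+s)^e\ge1+s\sum_k\|b_k\|_Z$. Letting $s\downarrow0$ proves (ii). □

The initialization adapts a construction of Betke and Henk [6], also used in [23].

**Lemma A-2** *Let $V$ be the span of the set $\mathcal B$ in (6). By maximizing $d$ linear functions over $\mathcal B$, one obtains a design. If $V\ne\{0\}$, this design satisfies $\operatorname{vol}Z\ge d^{-d}\operatorname{vol}\mathcal B$ in $V$.*

*Proof* The set $\mathcal B$ is non-empty because $\emptyset$ is ineffective. For $k=1,\dots,d$, let $z_k$ be a nonzero orthogonal projection of a coordinate vector onto $\{y_1,\dots,y_{k-1}\}^\perp$. Maximize $z_k^\top\sum_\omega b_\omega$ subject to the constraints in (6), and call the solution $(c^k_\omega,b^k_\omega)_{\omega\in\Omega}$. If the maximum is positive, put $k$ in a set $I$ and let $y_k:=\sum_\omega b^k_\omega\in V$. Otherwise $z_k\perp V$ by the symmetry of $\mathcal B$, and we let $y_k:=z_k$.

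The matrix $(z_j^\top y_k)$ is triangular with positive diagonal, so the $y_k$ form a basis of $\mathbb R^d$. Each $y_k$ lies in $V$ or in $V^\perp$. Consequently $\{y_k:k\in I\}$ is a basis of $V$.

The map $y\mapsto(z_k^\top y)_{k\in I}$ is invertible on $V$. It sends $\mathcal B$ into the box $\prod_{k\in I}[-z_k^\top y_k,\,z_k^\top y_k]$. By triangularity, it sends $Y:=\sum_{k\in I}[-y_k,y_k]$ to a set with the same volume as that box. Hence $\operatorname{vol}\mathcal B\le\operatorname{vol}Y$.

Finally, set

$$c_\omega:=\frac1d\sum_{k=1}^dc^k_\omega,\qquad Z_\omega:=\frac1d\sum_{k=1}^d[-b^k_\omega,b^k_\omega].$$

By convexity this is a design, and $Z\supseteq Y/d$. □

### A-2 Polyhedral instances

**Lemma A-3** *For polyhedral instances and rational $t$ and $\varepsilon$, the computation in Theorem 2 takes time polynomial in the input size and $1/\varepsilon$.*

*Proof* Let $\mathcal M_\omega$ consist of the affine functions given by the second-stage dual feasible solutions in a box, plus the first-stage cost. A finite dual optimum is attained on a minimal face, and each minimal face contains a point of polynomial encoding length. A box of polynomial encoding length therefore suffices for all $x\in\mathbb X$.

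The conditions $b\in p\mathcal M_\omega$ and $a_\omega\in(1-\theta_\omega)\mathcal A_\omega$ become linear after homogenization. The condition that $b\ge t$ on $\mathbb X$ becomes linear by duality, as does the problem defining $\hat x$. Thus all the programs are linear programs of polynomial size.

The constraints of (5) and (6) do not change during the algorithm. We can therefore choose optimal solutions whose encoding length is bounded by one polynomial in the input size, whatever the objective. In Lemma A-2, the span of $y_1,\dots,y_k$ is generated by such solutions and by coordinate vectors, so the projections $z_k$ have polynomial length.

After $j$ updates, each $c_\omega$ is a linear combination of these solutions, with coefficients that are polynomials of degree at most $j$ in $s$. Each generator is a power of $1-2s$ times either an initial generator or a vector $s\theta_\omega c_\omega$ from an earlier step. All these quantities, and hence the gauge programs, have polynomial encoding length. □
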